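# Below the Critical Scale: Covering Numbers Grow at Integer Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Aiyer, Mansour, Moran, Shao and Waknine located the scale at which the empirical $\ell_\infty$ metric entropy of a bounded real-valued class falls from $\Theta(n)$ to $O(\log^2 n)$. We ask which constants can occur in the $\Theta(n)$, and show that they are exactly the logarithms of integers. For every bounded class and every scale, there is an integer $k$ such that the entropy on $n$ points is $n\log k+O(\log^2 n)$. The remainder is tight for each $k$. The theorem also holds at the critical scale, which the earlier bounds leave out.

Integrality persists for random samples from any fixed distribution. There is an integer-valued function $k$ on the domain such that, almost surely, the entropy of the sample $x_1,\dots,x_n$ is $\sum_i\log k(x_i)+o(n)$. This identifies, scale by scale, the entropy rate in the Vapnik–Chervonenkis criterion for uniform convergence of means.

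As an application, we determine the optimal scale for regression with lists of any given size. We also characterize the possible sequences of scales at which the growth rate jumps, and compute them for convex classes.

## 1 Introduction

The growth function of a binary class obeys a dichotomy. Either it equals $2^n$ for all $n$, or it is bounded by a polynomial [VC71, Sau72]. No class has growth $1.5^n$.

For real-valued classes, growth is measured by covering numbers. Let $\mathcal F\subseteq[-R,R]^{\mathcal X}$ be nonempty and let $S=(x_1,\dots,x_n)$. We write $N(\mathcal F,\gamma,S)$ for the least number of closed $\ell_\infty$ balls of radius $\gamma$ in $\mathbb R^n$ that cover $\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}$. Set
$$N(\mathcal F,\gamma,n)=\max_{S\in\mathcal X^n}N(\mathcal F,\gamma,S),\qquad H(\mathcal F,\gamma,n)=\log N(\mathcal F,\gamma,n).$$
All logarithms are natural. The fat-shattering dimension $\mathrm{fat}_\alpha(\mathcal F)$ is the largest number of points on which $\mathcal F$ realizes every pattern of lying at least $\alpha/2$ above, or at least $\alpha/2$ below, some fixed thresholds. Let $\gamma^\star=\inf\{\alpha>0:\mathrm{fat}_\alpha(\mathcal F)<\infty\}$.

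Building on Alon et al. [ABCH97], Bartlett and Long [BL98] and Long [Lon01], Aiyer et al. [AMM+26] proved that $H(\mathcal F,\gamma,n)$ is $\Theta(n)$ for $\gamma<\gamma^\star/2$ and $O(\log^2n)$ for $\gamma>\gamma^\star/2$. Their theorem does not cover $\gamma=\gamma^\star/2$, where they give examples with entropy $0$ and $\Omega(n/\log n)$.

This determines where exponential growth stops, but leaves the rate of that growth undetermined. Can covering numbers grow like $1.5^n$? Can the rate decay gradually as $\gamma$ approaches $\gamma^\star/2$? Our first result shows that neither is possible.

> **Theorem 1.** Let $\mathcal F\subseteq[-R,R]^{\mathcal X}$ and $\gamma>0$. There is an integer $\kappa=\kappa(\mathcal F,\gamma)\ge1$ such that
> $$n\log\kappa\;\le\;H(\mathcal F,\gamma,n)\;\le\;n\log\kappa+O(\log^2n).$$
> Quantitatively, let $M=\lceil R/\gamma\rceil$. If $N(\mathcal F,\gamma,d)<(k+1)^d$ for some integers $k,d\ge1$, then for all $n$,
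> $$H(\mathcal F,\gamma,n)\le n\log k+(k+1)\,d\,\log^2\bigl(1+(k+1)Mn\bigr).$$
> The remainder is tight. For every $k$ and $\gamma$, some bounded class has $\kappa=k$ and $H(\mathcal F,\gamma,n)\ge n\log k+\Omega(\log^2n)$ for infinitely many $n$.

The proof is in Section 4.2. The hypothesis and the conclusion of the quantitative bound involve the same radius. In particular, at $\gamma^\star/2$ the entropy is either $O(\log^2n)$ or at least $n\log2$.

The theorem depends on the order structure of the real line. Consider all functions from $\mathbb N$ to the vertices of a regular pentagon of side $2\gamma$ in the Euclidean plane. A disc of radius $\gamma$ contains at most two vertices. Counting and a random choice of cover then show that the covering numbers grow at rate $5/2$.

**Order Shattering.** The integer $\kappa$ has a combinatorial description. We say that $\mathcal F$ *order-shatters* $(x_1,\dots,x_d)$ at radius $\gamma$ with *branching* $(b_1,\dots,b_d)$ if there are functions $f_w\in\mathcal F$, indexed by $w\in[b_1]\times\dots\times[b_d]$, such that
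$$f_{w'}(x_i)-f_w(x_i)>2\gamma\quad\text{whenever $w,w'$ first differ at position $i$ and $w_i<w'_i$.}$$
Thus the thresholds at a point may depend on the choices made at earlier points. No ball of radius $\gamma$ contains two of these functions, so
$$N(\mathcal F,\gamma,(x_1,\dots,x_d))\ge b_1\cdots b_d. \tag{1}$$

We show that $\kappa$ is the largest constant branching with which arbitrarily long sequences are order-shattered. Consequently, packing at separation greater than $2\gamma$ and covering at radius $\gamma$ agree up to a factor $n^{O(\log n)}$. This also fails for the pentagon, whose packing rate is $\sqrt5$ [Lov79].

**A Fixed Distribution.** Vapnik and Chervonenkis [VC81] characterized uniform convergence under a distribution $q$ by the vanishing, for all $\gamma>0$, of
$$h_q(\gamma)=\lim_{n\to\infty}\frac1n\,\mathbb E_{S\sim q^n}\log N(\mathcal F,\gamma,S).$$
The limit exists by subadditivity. Our second result describes its value at every radius.

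> **Theorem 2.** Let $\mathcal F\subseteq[-R,R]^{\mathcal X}$ be a countable class of measurable functions, let $q$ be a distribution on $\mathcal X$, and let $\gamma>0$. There is a bounded measurable function $k:\mathcal X\to\{1,2,\dots\}$ such that the following hold almost surely for independent $x_1,x_2,\ldots\sim q$.
>
> 1. For every $n$, the class $\mathcal F$ order-shatters $(x_1,\dots,x_n)$ at radius $\gamma$ with branching $(k(x_1),\dots,k(x_n))$.
> 2. $\log N(\mathcal F,\gamma,(x_1,\dots,x_n))=\sum_{i=1}^n\log k(x_i)+o(n)$.
>
> In particular, $h_q(\gamma)=\mathbb E_{x\sim q}\log k(x)$.

The proof is in Section 4.3. Countability is used only for measurability. Pointwise closure does not change covering numbers, so item 2 extends to any class with a countable pointwise dense subclass.

Theorem 2 also locates the critical radius for a fixed distribution. With independent uniform signs $\sigma_i$ and independent $x_i\sim\mu$, put
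$$\mathrm{Rad}(\mu)=\limsup_{n\to\infty}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i).$$

**Corollary 1.** *In the setting of Theorem 2,*
$$\inf\{\gamma>0:h_q(\gamma)=0\}=\sup_{A:\,q(A)>0}\mathrm{Rad}\bigl(q(\cdot\mid A)\bigr).$$

We do not determine the best dependence on $k$ in the remainder of Theorem 1, or the optimal sample complexity in Theorem 3 below.

### 1.1 List Regression at Optimal Scale

The growth rate also counts the guesses that a learner needs in order to predict within a given tolerance. For a list $\Lambda\in[-R,R]^k$ and a label $y$, let
$$\ell_\gamma(\Lambda,y)=\max\Bigl\{0,\ \min_{j\le k}|\Lambda_j-y|-\gamma\Bigr\}.$$
Call $\mathcal F$ *$(k,\gamma)$-learnable* if some possibly randomized learner $\mathcal A$ has the following property. For all $\varepsilon,\delta>0$ there is $m$ such that, for every distribution $q$ on $\mathcal X\times[-R,R]$, a sample $S$ of size at least $m$ yields, with probability at least $1-\delta$, a list-valued hypothesis satisfying
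$$\mathbb E_{q}\,\ell_\gamma(\mathcal A_S(x),y)\le\inf_{f\in\mathcal F}\mathbb E_q|f(x)-y|+\varepsilon.$$
For statements about learners we take $\mathcal X$ countable, to avoid measurability conditions. When $k=1$, this requirement implies $\gamma$-learnability in the sense of [AMM+26].

We use the dimension of Pabbaraju and Sarmasarkar [PS25]. Points $x_1,\dots,x_d$ are *$(k,\alpha)$-shattered* if there are thresholds $r_{i,1}<\dots<r_{i,k}$ such that for every $w\in\{0,\dots,k\}^d$, some $f\in\mathcal F$ satisfies
$$r_{i,w_i}+\tfrac\alpha2\le f(x_i)\le r_{i,w_i+1}-\tfrac\alpha2\qquad\text{for all }i.$$
Here $r_{i,0}=-\infty$ and $r_{i,k+1}=\infty$, and we call $w_i$ the *level* of $f$ at $x_i$. Let $\mathrm{fat}^k_\alpha(\mathcal F)$ be the supremum of such $d$. Thus $\mathrm{fat}^1_\alpha=\mathrm{fat}_\alpha$.

> **Theorem 3.** For $\mathcal F\subseteq[-R,R]^{\mathcal X}$, $k\ge1$ and $\gamma>0$, the following are equivalent:
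>
> 1. $\mathcal F$ is $(k,\gamma/2)$-learnable;
> 2. $\kappa(\mathcal F,\gamma'/2)\le k$ for every $\gamma'>\gamma$;
> 3. $\mathrm{fat}^k_{\gamma'}(\mathcal F)<\infty$ for every $\gamma'>\gamma$.

The proof is in Section 5.1.

### 1.2 Critical Scales and Closure Properties

Define $\gamma_k^\star=\inf\{\alpha>0:\mathrm{fat}^k_\alpha(\mathcal F)<\infty\}$ for $k\geq1$, and set $\gamma_0^\star=\infty$. Then $\gamma_1^\star=\gamma^\star$, and Lemma 4 below gives
$$\kappa(\mathcal F,\gamma)=k\qquad\text{whenever }\gamma_k^\star<2\gamma<\gamma_{k-1}^\star.$$
The transition found in [AMM+26] is therefore the first in a sequence. We can say exactly which sequences arise.

**Proposition 1.** *A sequence $(a_k)_{k\ge1}$ of nonnegative numbers is the sequence of critical scales of a bounded class if and only if it is nonincreasing and $j\,a_{jk}\le a_k$ for all $j,k\ge1$.*

The whole sequence is preserved by passing to the dual class, which consists of the maps $f\mapsto f(x)$ on $\mathcal F$. For convex classes, its first term determines the rest.

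**Proposition 2.** *A bounded class and its dual have the same critical scales. If $\mathcal F$ is convex, then $\gamma_k^\star=\gamma^\star/k$ for all $k$. In that case, whenever $\gamma^\star/(2\gamma)$ is not an integer,*
$$H(\mathcal F,\gamma,n)=n\log\Bigl\lceil\frac{\gamma^\star}{2\gamma}\Bigr\rceil+O(\log^2n).$$

Both propositions are proved in Section 5.2.

## 2 Related Work

Entropy bounds in terms of fat-shattering were developed in [ABCH97, BL98, Lon01, RV06]. Aiyer et al. [AMM+26] obtained the $O(\log^2 n)$ bound at all radii above $\gamma^\star/2$. Alon, Hanneke, Moran and Waknine [AHMW26] then obtained $\ell_2$ covers at these radii whose size does not depend on $n$, together with optimal rates of uniform convergence. These bounds require a finite fat-shattering dimension, and do not determine the rate of exponential growth.

Integer growth rates are familiar over finite alphabets, through the lemma of Karpovsky and Milman [KM78] and its versions for list learning [CP23]. In topological dynamics, Huang and Ye [HY09] proved that maximal pattern entropy, a limit over vanishing scales, is infinite or the logarithm of an integer; see also Kerr and Li [KL07]. Gao, Ma, Rong and Tran [GMRT23] revisited the underlying combinatorics using partial classes over finite alphabets. These are the closest precedents for Theorem 1. Our theorem concerns a fixed radius, at which indistinguishability of values is not transitive. Rounding to a finite alphabet perturbs that radius, and so loses information at the critical scales.

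For binary classes, Theorem 2 corresponds to the theorem on partial nonfalsifiability in [Vap98, Chapter 3]. For real-valued classes, [Vap98] and Talagrand [Tal87, Tal96] show that failure of uniform convergence forces almost sure shattering on a set of positive measure, at some scale. Theorem 2 gives a witness at the prescribed radius that accounts for the entire entropy rate. Our final passage to a weak limit follows an idea from Talagrand's work.

Counting shattered sets to build a cover one point at a time is the disambiguation method of Alon, Hanneke, Holzman and Moran [AHHM22]. The term *order shattering* comes from a related notion for set systems [ARS02]. Fixed points with adaptive labels also appear in transductive multiclass learning [HRSS24]. Finally, [PS25] characterized agnostic list regression with vanishing excess error by finiteness of $\mathrm{fat}^k_\alpha$ at all scales. Theorem 3 treats each scale separately, with the exact constant.

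## 3 Proof Overviews

### 3.1 Proof Overview of Theorem 1

Suppose that only short sequences are order-shattered with branching $k+1$. We process a sample from left to right. The potential of a subclass is the number of remaining subsequences that it order-shatters, which is at most polynomial in $n$.

Call a subclass heavy if it retains more than a $k/(k+1)$ fraction of the current potential. There cannot be $k+1$ heavy subclasses separated at the current point. A greedy sweep along the real line therefore finds at most $k$ intervals of length $2\gamma$ such that the functions in each remaining gap form a light subclass. The sweep involves no rounding.

Each function falls into a gap only $O(\log n)$ times, since the potential drops each time. Recording these events costs $O(\log^2n)$ bits. Every other point costs a choice among $k$ intervals.

### 3.2 Proof Overview of Theorem 2

Here the potential is the total probability of order-shattering short random sequences. A subclass of $V$ is heavy if it loses very little of this probability. Let $k_V(x)$ be the largest number of heavy subclasses separated at $x$.

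Heavy subclasses shatter almost everything that $V$ does. Hence short random sequences are usually order-shattered with branching $k_V$. The same sweep as before shows that the entropy rate is at most $\sup_V\mathbb E\log k_V$. A weak limit turns these approximate witnesses into an exact one.

### 3.3 Proof Overview of Theorem 3

The first proof produces a quasi-polynomial number of list-valued predictors on each sample. We combine them using exponential weights.

Conversely, a list learner lets us encode a function at a cost of slightly more than $\log k$ per point. The growth rate is then below $k+1$, so integrality forces it to be at most $k$.

## 4 Proofs of the Entropy Results

Throughout this section, $\gamma$ is fixed and omitted from the notation. The interval $[-R,R]$ is covered by $M=\lceil R/\gamma\rceil$ closed intervals of length $2\gamma$.

A *chain at $x$* is a sequence $U_1,\dots,U_b$ of nonempty classes such that $g(x)-f(x)>2\gamma$ whenever $f\in U_i$, $g\in U_j$ and $i<j$. Its length $b$ is at most $M$.

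Order shattering has the following recursive form. Every nonempty class order-shatters the empty sequence. A class order-shatters $(x_1,\dots,x_d)$ with branching $(b_1,\dots,b_d)$ exactly when it contains a chain of length $b_1$ at $x_1$ whose members all order-shatter $(x_2,\dots,x_d)$ with branching $(b_2,\dots,b_d)$.

### 4.1 Covering Lemmas

**Lemma 1 (Splitting).** *Let $V\subseteq\mathcal F$ be finite and let $x\in\mathcal X$. Declare some nonempty subclasses of $V$ heavy, and call all other subclasses light. Suppose that no $k+1$ heavy subclasses form a chain at $x$. Then for some $j\le k$ there are numbers $c_1,\dots,c_j$ and light subclasses $L_0,\dots,L_j$ such that every $f\in V$ either belongs to some $L_l$ or satisfies $|f(x)-c_l|\le\gamma$ for some $l$.*

*Proof.* Start with $W_0=V$. Given $W_l$, consider the classes $\{f\in W_l:f(x)\le t\}$ for $t\in\mathbb R$. If none is heavy, set $L_l=W_l$ and $j=l$, and stop.

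Otherwise, since $W_l$ is finite, there is a least $t$ for which this class is heavy. Denote that class by $U_{l+1}$, and set
$$L_l=\{f\in W_l:f(x)<t\},\qquad c_{l+1}=t+\gamma,\qquad W_{l+1}=\{f\in W_l:f(x)>t+2\gamma\}.$$
The class $L_l$ is light by minimality of $t$. Every function in $W_l\setminus(L_l\cup W_{l+1})$ is within $\gamma$ of $c_{l+1}$ at $x$. The heavy classes $U_1,U_2,\dots$ form a chain, so the process stops with $j\le k$. ∎

A sequence of $n$ lists in $[-R,R]^k$ *covers* $f$ on $S=(x_1,\dots,x_n)$ if, for every $i$, the $i$th list has an entry within $\gamma$ of $f(x_i)$. Let $N_k(V,S)$ be the least number of such sequences needed to cover all of $V$. Restricting entries to $[-R,R]$ loses nothing, since clipping them does not increase distances to function values. Thus $N_1=N$ and
$$N(V,S)\le k^nN_k(V,S). \tag{2}$$

We also have
$$N_k(\mathcal F,S)=\max\{N_k(V,S):V\subseteq\mathcal F\text{ finite}\}. \tag{3}$$
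Indeed, the $B$-tuples of list sequences form a compact space, and those covering a given $f$ form a closed subset. So (3) follows from the finite intersection property.

We will twice use the following inequality, valid for $C\ge0$ and integers $t,u\ge1$:
$$(1+(t-1)C)^u+C(1+(t-1)C)^{u-1}\le(1+tC)^u. \tag{4}$$

The next lemma allows chains to carry labels, so that it also applies to fat-shattering. Fix $k\ge1$ and a finite nonempty set $\Theta$. Suppose that, at each point, every chain of $k+1$ finite subclasses of $\mathcal F$ is assigned a label in $\Theta$.

A finite class *realizes* the empty word if it is nonempty. It realizes the word $(z_1,\theta_1)\cdots(z_t,\theta_t)$ if it contains a chain of length $k+1$ at $z_1$, with label $\theta_1$, whose members all realize $(z_2,\theta_2)\cdots(z_t,\theta_t)$. When $|\Theta|=1$, this is order shattering with constant branching $k+1$.

**Lemma 2 (List Covers).** *If no finite subclass of $\mathcal F$ realizes a word of length greater than $d$, then for every $S\in\mathcal X^n$,*
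$$\log N_k(\mathcal F,S)\le(k+1)\,d\,\log(1+n|\Theta|)\,\log\bigl(1+(k+1)Mn\bigr).$$

*Proof.* Write $S_i=(x_i,\dots,x_n)$ for $1\le i\le n+1$. For finite $V\subseteq\mathcal F$, let $s_i(V)$ count the pairs $(I,\theta)$, with $I\subseteq\{i,\dots,n\}$ and $\theta\in\Theta^I$, such that $V$ realizes the word $((x_j,\theta_j))_{j\in I}$, read in increasing order of $j$. This count is nondecreasing in $V$ and nonincreasing in $i$. It vanishes for empty $V$, and otherwise
$$1\le s_i(V)\le(1+n|\Theta|)^d.$$

We claim that every chain $U_0,\dots,U_k\subseteq V$ at $x_i$ satisfies
$$\sum_{l=0}^ks_{i+1}(U_l)\le k\,s_i(V). \tag{5}$$
Every pair counted on the left is also counted by $s_i(V)$. Such a pair contributes at most $k$ to the left side, unless all members of the chain realize it. In that case it contributes $k+1\le2k$, and $s_i(V)$ also counts its extension by position $i$ and the label of the chain. Distinct pairs have distinct extensions, which proves (5).

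For nonempty $V$, declare $U\subseteq V$ heavy if $s_{i+1}(U)>\frac{k}{k+1}s_i(V)$. By (5), Lemma 1 applies at $x_i$. It gives
$$N_k(V,S_i)\le N_k(V,S_{i+1})+M\sum_{l=0}^jN_k(L_l,S_{i+1}). \tag{6}$$
For the first term, prepend a list containing $c_1,\dots,c_j$ to each member of a cover of $V$ on $S_{i+1}$. For the remaining terms, prepend each of $M$ constant lists, which together cover $[-R,R]$, to each member of a cover of $L_l$.

Put $C=(k+1)M$ and $u_i(V)=\lfloor\log_{1+1/k}s_i(V)\rfloor$. We show by induction on $t=n-i+1$ that
$$N_k(V,S_i)\le(1+tC)^{u_i(V)}.$$
For $t=0$, both sides equal $1$. For the inductive step, note that $u_{i+1}(V)\le u_i(V)$, while each nonempty light class $L$ has $0\le u_{i+1}(L)\le u_i(V)-1$. If $u_i(V)=0$, all light classes are empty and (6) gives the claim. Otherwise the claim follows from (6) and (4).

Since $\log(1+1/k)\ge1/(k+1)$, we have $u_1(V)\le(k+1)d\log(1+n|\Theta|)$. Equation (3) completes the proof. ∎

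### 4.2 Proof for Theorem 1

For tightness we use Pabbaraju's theorem on the Alon–Saks–Seymour problem [Pab26]: *there is $c>0$ such that, for infinitely many $n$, some graph whose edges are partitioned into $n$ complete bipartite graphs has chromatic number at least $\exp(c\log^2n)$.* The passage from such graphs to function classes follows [AHHM22, AMM+26].

*Proof of Theorem 1.* A prefix of an order-shattered sequence is order-shattered. Hence, by (1), the inequality $N(\mathcal F,d)<(k+1)^d$ implies that no sequence of length at least $d$ is order-shattered with branching $k+1$. Lemma 2 with $|\Theta|=1$, together with (2), gives the quantitative bound.

Let $\kappa$ be the largest integer such that $\mathcal F$ order-shatters arbitrarily long sequences with constant branching $\kappa$. It exists and lies in $[M]$. Inequality (1) gives $H(\mathcal F,n)\ge n\log\kappa$ for all $n$. Sequences order-shattered with branching $\kappa+1$ have bounded length, so Lemma 2 and (2) give $H(\mathcal F,n)\le n\log\kappa+O(\log^2n)$.

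For tightness, take the disjoint union of the graphs above. Let $\mathcal X$ be the set of complete bipartite graphs $x=(A_x,B_x)$ in their edge partitions. For each vertex $v$, define
$$g_v(x)=\begin{cases}3\gamma/2&v\in A_x,\\-3\gamma/2&v\in B_x,\\0&\text{otherwise,}\end{cases}$$
and let $\mathcal G$ be the class of these functions. Then $|g_u(x)-g_v(x)|>2\gamma$ exactly when $uv$ is an edge of $x$. A cover on the points belonging to one graph therefore induces a proper coloring of that graph. So $H(\mathcal G,n)\ge c\log^2n$ for infinitely many $n$.

Suppose that $(x,x')$ is order-shattered with branching $2$. The four witnesses then have all four sign patterns on $(x,x')$, so $x\ne x'$. The witnesses with signs $(+,+)$ and $(-,-)$ give an edge belonging to both $x$ and $x'$, a contradiction. Hence $\kappa(\mathcal G,\gamma)=1$.

Finally, let $\mathcal F=\{g+6\gamma w:g\in\mathcal G,\ w\in[k]^{\mathcal X}\}$. Two functions whose $w$-parts differ at a point are at least $3\gamma$ apart there. Thus $N(\mathcal F,S)=k^nN(\mathcal G,S)$ for every sequence $S$ of $n$ distinct points. This class has $\kappa=k$ and the required remainder. ∎

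Adaptive thresholds are needed at the critical scale, as the next proposition shows. Its second example is similar to one of Conant and Terry [CT26, Example B.6].

**Proposition 3.** *There are bounded classes $\mathcal F_1,\mathcal F_2$ such that $\mathrm{fat}_1(\mathcal F_1)=\infty$ and $\kappa(\mathcal F_1,\frac12)=1$, whereas $\mathrm{fat}_1(\mathcal F_2)\le1$ and $\kappa(\mathcal F_2,\frac12)=2$.*

*Proof.* Take $\mathcal F_1=\{0,1\}^{\mathbb N}$, which lies in a single ball of radius $1/2$.

For $w\in\{0,1\}^{\mathbb N}$, put $s(w)=\sum_{i\ge1}3^{-i}w_i$ and $f_w(i)=w_i+s(w)$. Let $\mathcal F_2$ consist of these functions. The map $s$ is strictly increasing in lexicographic order, so $\mathcal F_2$ order-shatters $(1,\dots,n)$ at radius $1/2$ with branching $2$. Its range lies in $[0,3/2]$, so $\kappa=2$.

If two points $i,j$ were fat-shattered at scale $1$, there would be $w\ne w'$ with $f_w(i)-f_{w'}(i)\ge1$ and $f_{w'}(j)-f_w(j)\ge1$. These inequalities force $s(w)=s(w')$, which is impossible. ∎

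### 4.3 Proof for Theorem 2

We first address measurability. For finite $V$, the number $N(V,S)$ is the chromatic number of the graph joining functions that are more than $2\gamma$ apart on $S$. It is therefore measurable in $S$. By (3), $N(\mathcal F,S)$ is an increasing limit of such numbers.

For $V\subseteq\mathcal F$ and $b\in[M]^d$, let $E_b(V)\subseteq\mathcal X^d$ be the set of sequences that $V$ order-shatters with branching $b$. It is measurable, being a countable union over choices of witnesses. For a function $k$, "branching $k$" means branching $(k(x_1),\dots,k(x_d))$. Write $h=h_q(\gamma)$.

**Lemma 3 (Approximate Witness).** *For every $m\ge1$ and $\varepsilon\in(0,1)$, there is a measurable $k:\mathcal X\to[M]$ such that:*

1. *for each $d\le m$, a sequence drawn from $q^d$ is order-shattered by $\mathcal F$ with branching $k$ with probability at least $1-\varepsilon$;*
2. *$\mathbb E_q\log k\ge h-\varepsilon$.*

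*Proof.* Set $\eta=\varepsilon/(mM)$. For finite $V\subseteq\mathcal F$, define
$$\Phi(V)=\sum_{d=0}^m\ \sum_{b\in[M]^d}q^d(E_b(V)).$$
Every summand is monotone in $V$, and $\Phi(\varnothing)=0$. For nonempty $V$, the term $d=0$ equals $1$, so $1\le\Phi(V)\le B:=(m+1)M^m$.

For nonempty $V$, declare $U\subseteq V$ heavy if $\Phi(U)>\Phi(V)-\eta$. Heavy classes are nonempty, and $V$ itself is heavy. Let $k_V(x)\in[M]$ be the greatest length of a chain of heavy subclasses at $x$. This function is measurable, since it depends on finitely many conditions of the form $g(x)-f(x)>2\gamma$.

*Every $k_V$ satisfies item 1.* Let $p_d$ be the probability that $V$ fails to order-shatter a random sequence of length $d$ with branching $k_V$. Then $p_0=0$.

For $1\le d\le m$, fix $x_1$ and a chain of $k_V(x_1)$ heavy subclasses at $x_1$. Let $U$ be a member of this chain. The probability that $(x_2,\dots,x_d)$ is order-shattered with branching $k_V$ by $V$, but not by $U$, is at most
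$$\sum_{b\in[M]^{d-1}}q^{d-1}\bigl(E_b(V)\setminus E_b(U)\bigr)\le\Phi(V)-\Phi(U)<\eta.$$
If all members of the chain order-shatter $(x_2,\dots,x_d)$, then $V$ order-shatters $(x_1,\dots,x_d)$. Hence $p_d\le p_{d-1}+M\eta$, and so $p_d\le\varepsilon$.

*Some $k_V$ satisfies item 2.* Put $h'=\sup_V\mathbb E\log k_V\ge0$, where $V$ ranges over finite nonempty subclasses. It suffices to show that $h\le h'$. Fix $\lambda\in(0,1]$. Since $0\le\log k_V\le\log M$, Hoeffding's lemma gives
$$\mathbb E\,k_V^\lambda\le K:=\exp\bigl(\lambda h'+\lambda^2(\log M)^2/8\bigr).$$

Let $S=(x_1,\dots,x_n)$ and $S'=(x_2,\dots,x_n)$. Applying Lemma 1 at $x_1$, as in (6), gives
$$N(V,S)\le k_V(x_1)\,N(V,S')+M\sum_lN(L_l,S').$$
There are at most $M+1$ light classes in the sum, and they depend only on $V$ and $x_1$.

Define $a_n(V)=\mathbb E_{S\sim q^n}[N(V,S)^\lambda]$ and $C=M(M+1)$. Raise the last inequality to the power $\lambda$ and use subadditivity of $t\mapsto t^\lambda$. Integrating first over $S'$ and then over $x_1$ yields
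$$a_n(V)\le K\,a_{n-1}(V)+C\max_{L\subseteq V\text{ light}}a_{n-1}(L).$$

Let $u(V)=\lfloor\Phi(V)/\eta\rfloor$, which is at least $1$ for nonempty $V$. Every light $L\subseteq V$ satisfies $u(L)\le u(V)-1$. Since $a_0(V)=1$, $a_n(\varnothing)=0$ and $K\ge1$, induction using (4) gives
$$a_n(V)\le K^n(1+nC)^{u(V)}.$$
By Jensen's inequality,
$$\mathbb E\log N(V,S)\le\frac{n\log K}{\lambda}+\frac{B}{\lambda\eta}\log(1+nC).$$
The right side does not depend on $V$. By (3) and monotone convergence, the same bound holds for $\mathcal F$. Dividing by $n$ and letting $n\to\infty$ gives $h\le h'+\lambda(\log M)^2/8$. Now let $\lambda\to0$. ∎

*Proof of Theorem 2.* Let $k_m$ be given by Lemma 3 with parameters $m$ and $\varepsilon=1/(m+1)$. Pass to a subsequence along which, for each $j\in[M]$, the indicator $\mathbf 1[k_m=j]$ converges weakly in $L^2(q)$ to a function $\pi_j$. Almost everywhere, $\pi_j\ge0$ and $\sum_j\pi_j=1$. Define
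$$k(x)=\max\{j:\pi_j(x)>0\},$$
with $k=1$ on the exceptional null set. Then
$$\mathbb E\log k\ge\sum_j(\log j)\,\mathbb E\pi_j=\lim_m\mathbb E\log k_m\ge h. \tag{7}$$

Fix $d$ and $b\in[M]^d$. For $m\ge d$, Lemma 3 gives
$$\int_{\mathcal X^d\setminus E_b(\mathcal F)}\ \prod_{i=1}^d\mathbf 1[k_m(x_i)=b_i]\,dq^d\le\frac1{m+1}.$$
The integrands converge weakly in $L^2(q^d)$ to $\prod_i\pi_{b_i}(x_i)$. Indeed, they are uniformly bounded, and convergence holds against products of one-variable functions, whose span is dense. Hence
$$\int_{\mathcal X^d\setminus E_b(\mathcal F)}\ \prod_{i=1}^d\pi_{b_i}(x_i)\,dq^d=0.$$
This integrand is positive almost everywhere on the set where $k(x_i)=b_i$ for all $i$. Almost every sequence in that set therefore belongs to $E_b(\mathcal F)$. There are countably many pairs $(d,b)$, so item 1 follows.

Item 1 and inequality (1) give $h\ge\mathbb E\log k$. Together with (7), this proves $h=\mathbb E\log k$.

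Adding a point multiplies the covering number by a factor between $1$ and $M$. So changing one sample point changes its logarithm by at most $\log M$. McDiarmid's inequality and the Borel–Cantelli lemma imply that $\frac1n\log N(\mathcal F,(x_1,\dots,x_n))\to h$ almost surely. The strong law of large numbers gives the same limit for $\frac1n\sum_i\log k(x_i)$. This proves item 2. ∎

*Proof of Corollary 1.* Suppose that $h_q(\gamma)>0$. Then $A=\{k\ge2\}$ has positive measure, and almost every sequence from $A$ is order-shattered with branching $2$. Index the witnesses by sign vectors $\sigma$. Pairing each $\sigma$ with the vector obtained by flipping its $i$th entry gives $\mathbb E_\sigma[\sigma_if_\sigma(x_i)]>\gamma$. Thus $\mathrm{Rad}(q(\cdot\mid A))\ge\gamma$.

Suppose instead that $h_q(\gamma)=0$, and let $\mu=q(\cdot\mid A)$ with $q(A)>0$. With probability tending to one, $\lceil2n/q(A)\rceil$ samples from $q$ contain $n$ points of $A$. Hence $h_\mu(\gamma)=0$. By Massart's finite class lemma, the $n$th Rademacher average is at most
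$$\gamma+R\sqrt{\tfrac2n\,\mathbb E_{S\sim\mu^n}\log N(\mathcal F,S)}=\gamma+o(1).$$
Since Rademacher averages are nonnegative, these two implications prove the identity. ∎

## 5 Proofs of the Learning and Closure Results

### 5.1 Proof for Theorem 3

**Lemma 4 (Growth Rate and Fat-Shattering).** *Let $\alpha,\beta>0$.*

1. *If $\alpha>2\beta$ and $\mathrm{fat}^k_\alpha(\mathcal F)=\infty$, then $\kappa(\mathcal F,\beta)\ge k+1$.*
2. *If $\alpha<2\beta$ and $\mathrm{fat}^k_\alpha(\mathcal F)<\infty$, then $\kappa(\mathcal F,\beta)\le k$.*

*Proof.* In item 1, witnesses of $(k,\alpha)$-shattering also witness order shattering at radius $\beta$ with branching $k+1$.

For item 2, let $T=(2\beta-\alpha)\mathbb Z\cap[-R,R]$. Consider a chain $U_0,\dots,U_k$ of finite classes at $x$, at radius $\beta$. For each $j\in[k]$, the interval
$$\Bigl[\max_{f\in U_{j-1}}f(x)+\tfrac\alpha2,\ \min_{f\in U_j}f(x)-\tfrac\alpha2\Bigr]$$
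has length greater than $2\beta-\alpha$, so it contains some $r_j\in T$. Label the chain by $(r_1,\dots,r_k)\in T^k$.

The points of any realized word are then $(k,\alpha)$-shattered, with its labels as thresholds. Realized words therefore have bounded length. Lemma 2 and (2) give $H(\mathcal F,\beta,n)\le n\log k+O(\log^2n)$. ∎

*Proof of Theorem 3.* Lemma 4 shows that items 2 and 3 are equivalent.

*Item 2 implies item 1.* Fix $\varepsilon>0$, and write $\mathrm{opt}=\inf_f\mathbb E_q|f(x)-y|$. By assumption, $\kappa(\mathcal F,\gamma/2+\varepsilon)\le k$. Using Lemma 2, fix for each sequence $(x_1,\dots,x_n)$ a list cover at radius $\gamma/2+\varepsilon$ of size at most $B_n=e^{O(\log^2n)}$. If $(\Lambda^1,\dots,\Lambda^n)$ covers $f$, then
$$\ell_{\gamma/2}(\Lambda^i,y)\le|f(x_i)-y|+\varepsilon\qquad\text{for all }i,y.$$

Run randomized exponential weights, with the members of the cover as experts and the labels revealed in order. Losses lie in $[0,2R]$, so the expected regret is at most $R\sqrt{2n\log B_n}$ [CL06, Theorem 2.2]. For sufficiently large $n$, independent of $q$, the expected average loss on an i.i.d. sample is therefore at most $\mathrm{opt}+2\varepsilon$.

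To obtain a hypothesis, draw a uniform round $t\in[n]$ and the random seed of the algorithm. On input $x$, replace $x_t$ by $x$, rerun the algorithm, and return its list in round $t$. This list does not use $y_t$. Substituting a fresh example for $(x_t,y_t)$ preserves the distribution of the sample. Hence the expected population loss of the hypothesis is at most $\mathrm{opt}+2\varepsilon$.

By Markov's inequality, its population loss is at most $\mathrm{opt}+3\varepsilon$ with probability at least $\varepsilon/(2R+3\varepsilon)$. Repeat the construction on enough independent blocks, and select the best hypothesis on a fresh validation sample. Hoeffding's inequality gives loss at most $\mathrm{opt}+4\varepsilon$ with probability at least $1-\delta$. All sample sizes are independent of $q$. Letting $\varepsilon$ and $\delta$ decrease slowly with the sample size yields a single learner.

*Item 1 implies item 2.* Suppose that $\kappa(\mathcal F,\gamma'/2)\ge k+1$ for some $\gamma'>\gamma$. Set $\tau=(\gamma'-\gamma)/4$ and $M'=\lceil2R/\gamma'\rceil$. Choose $\rho\in(0,1)$ with
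$$(eM'/\rho)^\rho<1+1/k,$$
and put $\varepsilon=\rho\tau/2$. Let $m$ be the learner's sample size for accuracy $\varepsilon$ and $\delta=1/2$. Fix a finite $\varepsilon$-net $T\subseteq[-R,R]$, and let $\tilde f$ denote $f$ rounded to $T$.

For any $n$, there are points $x_1,\dots,x_n$ on which $(k+1)^n$ functions of $\mathcal F$ are pairwise more than $\gamma'$ apart. For each of these functions, let $q_f$ be the law of $(x_i,\tilde f(x_i))$ for uniform $i\in[n]$. Under $q_f$, we have $\mathrm{opt}\le\varepsilon$. By averaging, we can fix the learner's seed so that at least half of these functions have a sample of size $m$ from $q_f$ on which the learner achieves population loss at most $2\varepsilon$.

Fix such a function and sample. Let $J$ be the set of positions $i$ at which the output list has distance greater than $\gamma/2+\tau$ from $\tilde f(x_i)$. Markov's inequality gives $|J|\le\rho n$. Encode $f$ by recording:

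- the sample and the set $J$;
- for each $i\notin J$, the index of a list entry within $\gamma/2+\tau+\varepsilon\le\gamma'/2$ of $f(x_i)$;
- for each $i\in J$, one of $M'$ fixed intervals of length $\gamma'$ that contains $f(x_i)$.

Two functions with the same code are at most $\gamma'$ apart on $x_1,\dots,x_n$. The encoding is therefore injective, and
$$\tfrac12(k+1)^n\le(n|T|)^m\,k^n\sum_{j\le\rho n}\binom nj(M')^j\le(n|T|)^m\,k^n\,(eM'/\rho)^{\rho n}.$$
For large $n$, this contradicts the choice of $\rho$. ∎

### 5.2 Critical Scales and Closure

*Proof of Proposition 1.* Dropping the last threshold at each point shows that $\gamma^\star_{k+1}\le\gamma^\star_k$. In a $(jk,\alpha)$-shattered set, consecutive thresholds at a point differ by at least $\alpha$. Keeping only the levels $0,j,\dots,kj$ leaves gaps of at least $j\alpha$, so the set is $(k,j\alpha)$-shattered. Thus $j\gamma^\star_{jk}\le\gamma^\star_k$.

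Conversely, let $(a_k)$ satisfy both conditions. Put $A_l=\{0,a_l,\dots,la_l\}\subseteq[0,a_1]$. Let $\mathcal F$ consist of all functions on $\mathbb N\times\mathbb N$ that, for some $l$, take values in $A_l$ on row $l$ and vanish elsewhere. If $a_k>0$, every finite subset of row $k$ is $(k,a_k)$-shattered. Hence $\gamma_k^\star\ge a_k$.

If a point of row $l$ is $(k,\alpha)$-shattered, then $A_l$ contains $k+1$ numbers with consecutive gaps at least $\alpha$. Thus $j=\lfloor l/k\rfloor\ge1$, and
$$\alpha\le ja_l\le ja_{jk}\le a_k.$$
This gives $\gamma_k^\star\le a_k$. ∎

*Proof of Proposition 2.* For duality we use Assouad's argument [Ass83], as [AMM+26] does for $k=1$. Suppose that $\mathrm{fat}^k_\alpha(\mathcal F)=\infty$, and let $0<\alpha'<\alpha$. Rounding the thresholds of a $(k,\alpha)$-shattered set to multiples of $(\alpha-\alpha')/2$ leaves it $(k,\alpha')$-shattered. There are only finitely many rounded threshold vectors. So for every $d$, some $(k+1)^d$ points are $(k,\alpha')$-shattered with a common threshold vector.

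Index these points as $x_w$, for $w\in\{0,\dots,k\}^d$. For each $i\le d$, choose $f_i\in\mathcal F$ whose level at every $x_w$ is $w_i$. Then the dual class $(k,\alpha')$-shatters $f_1,\dots,f_d$. Its $k$th critical scale is therefore at least $\gamma_k^\star$. Exchanging the roles of points and functions gives equality.

Now let $\mathcal F$ be convex, and suppose that it fat-shatters $x_1,\dots,x_d$ at scale $\alpha$, with thresholds $r_i$. Taking convex combinations of witnesses, one coordinate at a time, shows that its restriction to these points contains $\prod_i[r_i-\alpha/2,r_i+\alpha/2]$. Choosing $k+1$ equally spaced values in each interval shows that the points are $(k,\alpha/k)$-shattered. Hence $\gamma_k^\star\ge\gamma^\star/k$, and Proposition 1 gives the reverse inequality. The entropy formula follows from Lemma 4 and Theorem 1. ∎
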